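\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Stability Costs Little More than Learning in Robust Newsvendor Games
with Independent Demand Records}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Risk-neutral retailers sign a pooling contract without knowing their joint demand distribution, and then observe $m$ independent records from it. We compare two worst-case factors over an ambiguity set. The first, $\alpha_m$, bounds the expected payment of every coalition relative to its cost under full information. The second, $\rho_m$, is the best competitive ratio of a single firm that owns all the outlets. For newsvendor games, and for two-stage linear games with a fixed technology, complete recourse and positive recourse costs, we prove that $\alpha_m-\rho_m=O(1/m)$, uniformly over all ambiguity sets and all numbers of retailers. If side payments are limited to a large constant times recorded demand, the bound is $O(1/\sqrt{m\ln m})$. Consequently $(\alpha_m-1)/(\rho_m-1)\to1$ for every discrete Fr\'echet class on which no single order is always optimal. For the classical newsvendor with no prior information and unlimited side payments, the gap is $e^{-\Omega(\sqrt m)}$.
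\end{abstract}
Keywords: Cooperative games; newsvendor games; robust core; demand records; minimax regret.

\section{Introduction}
Retailers gain by pooling their stock, but a pool lasts only if no group of members would do better by leaving. Let $\cN$ be a set of $N$ retailers whose demands $d_i$ have joint law $P$, with unit cost $c$ and selling price $p>c>0$. Write $d(\cS)=\sum_{i\in\cS}d_i$. A coalition $\cS$ that orders $y$ earns
\[
p\min\{d(\cS),y\}-cy=(p-c)d(\cS)-f(d(\cS)-y),\qquad f(z)=\max\{(p-c)z,-cz\}.
\]
The first term on the right is additive over retailers, so what has to be shared is the \emph{mismatch cost}
\[
C_P(\cS)=\min_y\E_P f(d(\cS)-y).
\]
When $P$ is known, this game has a non-empty core \cite{HDS,MSS}. Chen and Zhang \cite{CZ} obtain a core allocation from dual prices, extending the method of Owen \cite{Owen}.

Doan and Nguyen \cite{DN} ask what remains when $P$ is only known to lie in an ambiguity set, such as the Fr\'echet class of laws with given marginals. Their robust core requires that no coalition gain by leaving under any admissible $P$, even if it knows $P$. With proportional shares this core can be empty for three retailers, which leads them to a least core.

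Two difficulties are mixed in that problem. The pool does not know how much to order, and it does not know how to divide the bill. A single firm that owned every outlet would face only the first. We separate the two in the setting where the retailers sign a contract and then put together $m$ independent records of their joint demand. We find that the second difficulty is of lower order than the first for the main classes of ambiguity sets.

For a single newsvendor without prior information, Besbes and Mouchtaki \cite{BM} determine the optimal competitive ratio for every $m$. It exceeds one by about $0.170/\sqrt{\tau(1-\tau)m}$, where $\tau=(p-c)/p$. On the cooperative side, Dror et al.\ \cite{Dror} study the convergence of allocations in repeated newsvendor games. Pantazis et al.\ \cite{Pan} give finite-sample guarantees for a Wasserstein robust core, assuming that it is non-empty and that the value of the grand coalition is known. Tran et al.\ \cite{Tran} learn the expected core of strictly convex games. These works do not compare the best stability guarantee with the best ordering guarantee.

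The natural sharing rule charges a core allocation of the empirical game. In expectation it overcharges no coalition, by the argument of Mak, Morton and Wood \cite{MMW}. But for Bernoulli demand with $P(d(\cN)=0)=\tau$, it fails to collect a fraction of about $0.399/\sqrt{\tau(1-\tau)m}$ of the cost. This is more than twice the single firm's worst-case relative regret. To do better we use an asymmetry: an order is a physical decision, whereas payments can be combined with negative weights.

The use of polynomial approximation to reduce the bias of a scalar estimator is well established \cite{LNS,WY,JHW}. Here one rule must respect all $2^N$ core inequalities, for every distribution and at every scale of demand. We obtain it by running an adaptive pricing procedure on signed estimates. The idea is borrowed from quantum amplitude estimation \cite{BHMT}, its link with polynomial approximation \cite{DW}, and quasi-probability simulation \cite{PWB}. The proofs use no quantum theory.

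\subsection*{Contributions and paper outline}
Section~\ref{sec:known} describes a class of two-stage linear games that contains the newsvendor game. Our results are as follows.
\begin{enumerate}
\item[(1)] Section~\ref{sec:robust} compares the best stability factor $\alpha_m$ with the single firm's best competitive ratio $\rho_m$. Suppose side payments may be $M$ times recorded demand, and $m$ and $M$ exceed a constant. For every ambiguity set and every $N$, the two factors differ by $O(\eps(m,M))$, where
\[
\eps(m,M)=\frac1{\sqrt{m\min\{m,\ln(mM)\}}},\qquad \eps(m,\infty)=\frac1m .
\]
The constants depend only on the technology. The proof constructs charges whose expectations are in the core up to a relative error $O(\eps(m,M))$. We show that this order is optimal for such charges.
\item[(2)] Section~\ref{sec:news} shows that $(\alpha_m-1)/(\rho_m-1)\to1$, even with bounded side payments, whenever the optimal cost has a kink in the ambiguity set. This covers every discrete Fr\'echet class without a common optimal order, and a family of continuous ones. For the classical newsvendor with no prior information and $M=\infty$, the gap is $e^{-\Omega(\sqrt m)}$. An example shows that for other ambiguity sets it can be positive for every $m$.
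\end{enumerate}

\section{Games with a Known Distribution}\label{sec:known}
A \emph{technology} consists of a polytope $\Pi\subset\R^\ell$ with $0$ in its interior and an $\ell\times k$ matrix $T$ of rank $k\ge1$. Retailer $i$ has a demand vector $d_i\in\R^\ell$. All demand laws have finite means. We write $D=d(\cN)$ and define
\[
f(z)=\max_{\pi\in\Pi}\pi\cdot z,\qquad C_P(\cS)=\min_{y\in\R^k}\E_Pf(d(\cS)-Ty).
\]
The classical game has $k=\ell=T=1$ and $\Pi=[-c,p-c]$. By duality, every recourse cost $f(z)=\min\{q\cdot w:Aw=z,\ w\ge0\}$ with $q>0$ and complete recourse has this form. The model therefore allows several products, substitution, and transshipment on a fixed network.

The letter $K$ denotes positive constants that depend only on $(\Pi,T)$ and may change from line to line. For instance, $|z|\le Kf(z)$ and $f(z)\le K|z|$, where $|\cdot|$ is the Euclidean norm. Let $V$ be the vertex set of $\Pi$, let $\nu=|V|$, and let $Q$ be the orthogonal projector onto the range of $T$.

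Dual prices need a rule for ties. Attach to $D$ an independent standard Gaussian vector $U\in\R^\ell$, and put $X=(D,U)$. For $\pi\in\R^\ell$ let $\ip\pi X=(\pi\cdot D,\pi\cdot U)$, and order such pairs lexicographically. For distinct $v,v'\in V$, the law of $\ip{v-v'}X$ has no atoms.

For $\theta=(y,y')\in\R^k\times\R^k$, write $T\theta=(Ty,Ty')$. Let $\pi_\theta(X)$ be the first vertex $v$, in a fixed list, that maximizes $\ip v{X-T\theta}$. Then
\begin{equation}\label{eq:support}
\pi_\theta(X)\cdot(D-Ty)=f(D-Ty).
\end{equation}
Define the \emph{imbalance} of $\theta$ and the allocation it induces by
\[
g(\theta)=T^\top\E\pi_\theta(X),\qquad
a_i(\theta)=\E\big[(\pi_\theta(X)-Q\,\E\pi_\theta(X))\cdot d_i\big].
\]
When $g(\theta)=0$, this is the core allocation of \cite{Owen,CZ}. The next lemma allows an imbalance.

\begin{lemma}\label{lem:dual}
For all $P$, $\theta$ and $\cS\subseteq\cN$,
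\[
a(\cS;\theta)\le(1+K|g(\theta)|)C_P(\cS),\qquad a(\cN;\theta)\ge(1-K|g(\theta)|)C_P(\cN).
\]
\end{lemma}
\begin{proof}
Put $w=Q\,\E\pi_\theta(X)=T(T^\top T)^{-1}g(\theta)$. Since $T^\top(\E\pi_\theta-w)=0$,
\[
a(\cS;\theta)=\E\big[(\pi_\theta(X)-w)\cdot(d(\cS)-Ty)\big]\quad\text{for every }y.
\]
Also $|w\cdot z|\le K_0|g(\theta)|f(z)$ for a constant $K_0$. Choosing $y$ optimal for $\cS$ proves the first inequality.

If $K_0|g(\theta)|\le1$, choose $y$ to be the first component of $\theta$. By \eqref{eq:support},
\[
a(\cN;\theta)\ge(1-K_0|g(\theta)|)\E f(D-Ty)\ge(1-K_0|g(\theta)|)C_P(\cN).
\]
If $K_0|g(\theta)|>1$, choose $y$ optimal for $\cN$. This gives $a(\cN;\theta)\ge-KC_P(\cN)$, which implies the claim after enlarging $K$.
\end{proof}

\section{Robust Games with Demand Records}\label{sec:robust}
Now $P$ is only known to belong to a set $\cP$. The records $d^1,\dots,d^m$ and the demand $d^0$ of the selling period are independent with law $P$. Their totals are $D^0,\dots,D^m$. Fix arbitrary shares $\zeta_i\ge0$ with sum one.

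\begin{definition}
A \emph{contract} consists of an order $Y$, computed from the records, and integrable payments $x_i$, computed from $d^0,\dots,d^m$. Both may be randomized, and $\sum_ix_i=f(D^0-TY)$ must hold in every realization. The contract is \emph{$\alpha$-stable} if
\[
\E_P\,x(\cS)\le\alpha\,C_P(\cS)\qquad\text{for all }P\in\cP\text{ and }\cS\subseteq\cN .
\]
It is \emph{$M$-bounded} if, for every $i$,
\[
|x_i-\zeta_if(D^0-TY)|\le M\Big(\max_{1\le j\le m}|d_i^j|+\zeta_i\max_{1\le j\le m}|D^j|\Big).
\]
The value $M=\infty$ imposes no bound.
\end{definition}

As in \cite{DN}, a coalition is compared with what it could achieve if it knew $P$. Stability is assessed when the contract is signed, before the records are seen. Unlike \cite{DN}, we allow side payments on top of proportional shares, as in Suijs et al.\ \cite{Suijs}. We also include $\cS=\cN$. This only strengthens our upper bounds, but it is needed for the inequality $\rho_m\le\alpha_m$ below.

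\begin{definition}
Let $\alpha_m(\cP,M)$ be the infimum of those $\alpha\ge1$ for which an $M$-bounded, $\alpha$-stable contract exists. Let $\rho_m(\cP)$ be the infimum of those $\rho\ge1$ for which some order $Y$ satisfies $\E_Pf(D^0-TY)\le\rho\,C_P(\cN)$ for all $P\in\cP$.
\end{definition}

Thus $\alpha_m-1$ is a normalized least core value, and $\rho_m-1$ is the minimax relative regret of a single firm. For $m\ge1$ we always have $\rho_m\le K$. Indeed, choose $Y$ with $TY=QD^1$. For an optimal $y$, we then have $D^0-TY=(D^0-Ty)-Q(D^1-Ty)$, and so $\E f(D^0-TY)\le KC_P(\cN)$.

\begin{theorem}\label{thm:main}
There is a constant $K$, depending only on the technology, such that for all $N$, all $\cP$, all $m\ge K$ and all $M\in[K,\infty]$,
\[
\rho_m(\cP)\le\alpha_m(\cP,M)\le\rho_m(\cP)+K\eps(m,M).
\]
\end{theorem}

The side payments in Theorem~\ref{thm:main} come from charges that depend on neither $\cP$ nor the ordering policy.

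\begin{theorem}\label{thm:charges}
\begin{itemize}
\item[(a)] For $m\ge K$ and $K\le M<\infty$, there are vectors $\omega_1,\dots,\omega_m\in\R^\ell$ with $\sum_j|\omega_j|\le M$, computed from $D^1,\dots,D^m$ and auxiliary randomness, with the following property. The charges $t_i=\sum_j\omega_j\cdot d_i^j$ satisfy, for every $N$, $P$ and $\cS\subseteq\cN$,
\[
\E_P\,t(\cS)\le C_P(\cS),\qquad \E_P\,t(\cN)\ge(1-K\eps(m,M))\,C_P(\cN).
\]
\item[(b)] Let $P_0,P_1$ be finitely supported laws with no common optimal order for $\cN$. There is a constant $K'$, depending on these laws and the technology, such that the following holds for $m\ge K'$ and $1\le M\le\infty$. Let $t$ be an integrable statistic of the records, with $|t|\le M\max_j|D^j|$ if $M<\infty$. If
\[
(1-\kappa)C_P(\cN)\le\E_Pt\le C_P(\cN)
\]
for all mixtures $P$ of $P_0$ and $P_1$, then $\kappa\ge\eps(m,M)/K'$.
\end{itemize}
\end{theorem}

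By Lemma~\ref{lem:dual}, part (a) calls for a parameter $\theta$ with small imbalance. We use two lemmas. One removes an imbalance that is approximately known. The other estimates an imbalance with signed weights.

\subsection{Correcting an Imbalance}

\begin{lemma}\label{lem:correct}
Fix $\theta$ and $h\in\R^k$. From $n$ independent copies of $X$, one can compute $\theta'$ such that
\[
\E|g(\theta')|^2\le K\Big(|g(\theta)-h|^2+\frac{|h|}n+\frac1{n^2}\Big),\qquad
\E\Delta^2\le K\Big(|h|+\frac1n\Big)^2,
\]
where $\Delta$ is the probability that $\pi_{\theta'}$ and $\pi_\theta$ differ at a fresh copy of $X$.
\end{lemma}
\begin{proof}
We write $P$ also for the law of $X$, and $P_n$ for the empirical law of $X_1,\dots,X_n$. Put $v_j=\pi_\theta(X_j)$ and consider the lexicographic linear program
\begin{equation}\label{eq:lp}
\max\ \sum_j\ip{\pi_j}{X_j}\qquad\text{s.t.}\quad \pi_j\in\Pi,\quad\sum_jT^\top(\pi_j-v_j)=-nh .
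\end{equation}
It is feasible exactly when the vector $(P_n-P)T^\top\pi_\theta+g(\theta)-h$ lies in $T^\top\Pi$, and this set contains a ball around $0$. By Hoeffding's inequality, the program is infeasible with probability at most $K(n^{-2}+|g(\theta)-h|^2)$. In that case set $\theta'=\theta$. Since $g$ is bounded, this event contributes no more than the claimed bounds. From now on we work on the feasible event.

Duality for the first objective gives a multiplier $y$. The optimal solutions for that objective are exactly the feasible points with each $\pi_j$ in the face of $\Pi$ that maximizes $\pi\cdot(D_j-Ty)$. Duality for the second objective over these faces gives a multiplier $y'$. Set $\theta'=(y,y')$, using a fixed measurable selection. In every optimal solution of \eqref{eq:lp}, $\pi_j$ maximizes $\ip\pi{X_j-T\theta'}$ over $\Pi$.

Almost surely, for each pair $v\ne v'$, the $n$ values $\ip{v-v'}{X_j}$ are distinct. So at most $\nu^2$ records have a tie, and $\pi_j=\pi_{\theta'}(X_j)$ for all the others. It follows that
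\begin{equation}\label{eq:identity}
\big|g(\theta')-(g(\theta)-h)-(P-P_n)T^\top(\pi_{\theta'}-\pi_\theta)\big|\le K/n .
\end{equation}

\emph{Few records change price.} This step is a proximity argument in the style of \cite{CGST}. Write
\[
\pi_j=v_j+\sum_{v\ne v_j}\lambda_{jv}(v-v_j),\qquad\lambda\ge0,\quad\sum_v\lambda_{jv}\le1 .
\]
Among the optimal solutions of \eqref{eq:lp}, choose $\lambda$ with the least total $\Lambda=\sum\lambda_{jv}$.

Suppose that $\sum\mu_{jv}T^\top(v-v_j)=0$ for some probability vector $\mu$ supported where $\lambda>0$. Subtracting a small multiple of $\mu$ from $\lambda$ preserves feasibility. It does not lower the objective, because
\[
\sum\mu_{jv}\ip{v-v_j}{X_j}=\sum\mu_{jv}\ip{v-v_j}{X_j-T\theta}\le0 .
\]
This contradicts the choice of $\lambda$. Hence the convex hull of the vectors $T^\top(v-v_j)$ with $\lambda_{jv}>0$ avoids $0$. These vectors come from a finite set determined by the technology, so the hull is at distance at least $1/K$ from $0$. The constraint in \eqref{eq:lp} now gives $\Lambda\le Kn|h|$.

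A record without a tie whose price changes contributes $1$ to $\Lambda$. Therefore $\pi_{\theta'}$ and $\pi_\theta$ differ on at most $r=\lceil Kn|h|\rceil+\nu^2$ records.

\emph{The changes lie in a small fixed set.} For $v\ne v'$, the sets
\[
A_{vv'}(t)=\{X:\pi_\theta(X)=v,\ \ip{v'-v}X\ge t\},\qquad t\in\R^2,
\]
form a chain under inclusion. Let $A^*_{vv'}$ be the member with $t=\ip{v'-v}{T\theta'}$. The sets $A^*_{vv'}$ cover $\{\pi_{\theta'}\ne\pi_\theta\}$. Each contains at most $r+1$ records, since strict inequality forces a change of price and equality holds for at most one record.

Let $s_j=2^{j+2}(r+1)/n$ for $j\ge0$. Let $W_j$ be the union, over all the chains, of the members of probability at most $s_j$. Unions and intersections within a chain reduce to countable ones, so $P(W_j)\le\nu^2s_j$.

If a chain has members of probability above $s_j$, their intersection is a fixed set of probability at least $s_j$. By Chernoff's bound, this set contains at most $r+1$ records with probability at most $e^{-ns_j/8}\le e^{-2^{j-1}}$. Let $J$ be the least $j$ such that every $A^*_{vv'}$ has probability at most $s_j$. We have shown that
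\[
\Pr(J>j)\le\nu^2e^{-2^{j-1}},\qquad \{\pi_{\theta'}\ne\pi_\theta\}\subseteq W_J .
\]
Summing over $j$ gives $\E\Delta^2\le Ks_0^2\le K(|h|+1/n)^2$.

\emph{The sampling error.} We use the following maximal inequality \cite[Theorems 2.6.4 and 2.14.1]{VW}. If $\mathcal A$ is a suitably measurable class of sets and $W$ is a fixed event, then
\[
\E\sup_{A\in\mathcal A}|(P_n-P)(A\cap W)|^4\le K_{\mathcal A}\,n^{-2}\,\E[P_n(W)^2],
\]
where $K_{\mathcal A}$ depends only on the VC dimension of $\mathcal A$.

The cells $\{\pi_\vartheta=v\}$, as $\vartheta$ varies, are Boolean combinations of a bounded number of half-spaces in $\R^{2\ell}$. So they form such a class, with dimension at most $K$. Apply the inequality with $W=W_j\cap\{\pi_\theta=v_0\}$ for each vertex $v_0$. Since $ns_j\ge1$, we have $\E[P_n(W)^2]\le Ks_j^2$. Thus
\[
Z_j=\sup_\vartheta\big|(P_n-P)\big[T^\top(\pi_\vartheta-\pi_\theta)1_{W_j}\big]\big|
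\quad\text{satisfies}\quad \E Z_j^4\le K(s_j/n)^2 .
\]
By the Cauchy--Schwarz inequality,
\[
\E Z_J^2\le K\sum_j\frac{s_j}n\Pr(J=j)^{1/2}\le K\frac{s_0}n\le K\Big(\frac{|h|}n+\frac1{n^2}\Big).
\]
Substituting this in \eqref{eq:identity} completes the proof.
\end{proof}

\subsection{Signed Estimates}
An ordinary estimate of $g(\theta)$ from $n$ records has error of order $n^{-1/2}$. A signed combination of estimates can behave, in expectation, like a single estimate with a much smaller error. Below, $\|\mu\|$ denotes total variation.

\begin{lemma}\label{lem:signed}
Fix $\theta$ and $0<L\le n$. From $n$ independent copies of $X$ and auxiliary randomness, one can compute a finitely supported signed measure $\mu$ on $\R^k$ with $\|\mu\|\le e^L$. For every $P$, its expectation $\bar\mu=\E\mu$ is a probability measure, and
\[
\int|h-g(\theta)|^2\,\bar\mu(dh)\le\frac K{nL}.
\]
If $L<4k$, then $\mu$ is a unit point mass.
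\end{lemma}
\begin{proof}
If $L<4k$, take the point mass at the sample mean of $T^\top\pi_\theta(X)$. Otherwise put $r=\lfloor L/(4k)\rfloor$ and $n'=\lfloor n/(2kr)\rfloor\ge2$.

Each coordinate of $T^\top\pi_\theta(X)$ lies in a known interval. After rescaling and random rounding, it becomes a coin with unknown bias $u\in[0,1]$. From $2rn'$ coins we will build a signed measure of total variation at most $49^r$, whose expectation is a probability measure with mean squared distance at most $K/(r^2n')$ from $u$. The product of $k$ such measures, built from disjoint records, proves the lemma. Indeed, $49^{rk}\le e^L$ and $r^2n'\ge nL/K$.

\emph{A polynomial kernel.} Let $F$ be the Fej\'er--Korovkin kernel, that is, the multiple of
\[
\Big|\sum_{j=0}^r\sin\frac{(j+1)\pi}{r+2}\,e^{\mathrm ijt}\Big|^2
\]
whose mean over a period is $1$. The mean of $F(t)\cos t$ is $\cos(\pi/(r+2))$. For $a=0,\dots,r+1$ put $t_a=2\pi a/(r+2)$ and $b_a=(1+\cos t_a)/2$. For $b=(1+\cos t)/2$ define
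\[
q_a(b)=\frac{F(t_a-t)+F(t_a+t)}{2(r+2)} .
\]
Each $q_a$ is a polynomial in $b$ of degree at most $r$, and is non-negative on $[0,1]$. Averaging over the points $t_a$ is exact for trigonometric polynomials of degree at most $r+1$. Also $(b_a-b)^2\le(1-\cos(t_a\pm t))/2$. Hence
\begin{equation}\label{eq:kernel}
\sum_aq_a(b)=1,\qquad\sum_aq_a(b)(b_a-b)^2\le\frac{\pi^2}{4(r+2)^2}.
\end{equation}

Expand $q_a$ in the Chebyshev polynomials $\mathrm{Ch}_j(2b-1)$. Since $0\le q_a\le1$ on $[0,1]$, the coefficients are at most $2$ in absolute value. By the three-term recurrence, the absolute monomial coefficients of $\mathrm{Ch}_j(2b-1)$ sum to at most $7^j$. So the absolute monomial coefficients of all the $q_a$ together sum to at most $(r+2)7^{r+1}/3\le49^r$.

\emph{Magnifying a window.} Let $u_0$ be the mean of the first $rn'$ coins, and condition on it. Put
\[
I=\{w\in[0,1]:|w-u_0|\le1/\sqrt{n'}\}.
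\]
Let $\psi(w)$ be the point of $[0,1]$ nearest to $\frac12+\frac18\sqrt{n'}(w-u_0)$. Split the remaining coins into $r$ groups of size $n'$, and apply $\psi$ to each group mean. This gives independent variables $\xi_1,\dots,\xi_r\in[0,1]$. Their common mean is a known function $b(u)$, and
\[
b'(u)=n'\,\E\big[\psi((B+1)/n')-\psi(B/n')\big],\qquad B\sim\mathrm{Bin}(n'-1,u).
\]
Suppose $u\in I$. By Chebyshev's inequality, with probability at least $3/4$ both arguments of $\psi$ are within $3/\sqrt{n'}$ of $u_0$, where $\psi$ is linear. Since $\psi$ is non-decreasing, $b'\ge3\sqrt{n'}/32$ on $I$.

Let $w_a\in I$ minimize $|b(w_a)-b_a|$. Obtain $\hat q_a$ from $q_a$ by replacing each power $b^j$ with $\xi_1\cdots\xi_j$. The required measure is $\sum_a\hat q_a\delta_{w_a}$. Its total variation is at most $49^r$. Its expectation given $u_0$ is the probability measure $\sum_aq_a(b(u))\delta_{w_a}$.

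If $u\in I$, then $|w_a-u|\le32|b_a-b(u)|/(3\sqrt{n'})$, and \eqref{eq:kernel} gives the required error. If $u\notin I$, then $|w_a-u|\le2|u-u_0|\le2\sqrt{n'}\,|u-u_0|^2$. This case contributes at most $4n'\E(u-u_0)^4\le K/(r^2n')$.
\end{proof}

\subsection{Construction of the Contract}
We now combine the two lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:charges}(a)]
A \emph{round} with parameters $(n,L)$ starts from some $\theta$ and uses $2n$ fresh records. The first $n$ produce the measure $\mu$ of Lemma~\ref{lem:signed}. For each atom $h$ of $\mu$, the other $n$ produce $\theta'$ by Lemma~\ref{lem:correct}, and $\theta'$ inherits the weight of $h$.

Start from $\theta=0$. Apply each round to every atom left by the previous one, using the same fresh records for all atoms and multiplying the weights. The result is a finitely supported signed measure $\sigma$ on parameters, with $\|\sigma\|\le\exp(\sum L)$.

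The batches are independent and the weights are bounded. By Fubini's theorem, $\E\sigma$ is therefore the law of the final state of an ordinary Markov chain. In each step of this \emph{ideal chain}, $h$ is drawn from the probability measure $\bar\mu$, and Lemma~\ref{lem:correct} is then applied with independent records. The retailers cannot run this chain, because $\bar\mu$ depends on $P$, but expectations can be computed from it.

Let $\delta^2$ and $\delta'^2$ be the values of $\E|g|^2$ in the ideal chain before and after a round. Put $\eta=1/\sqrt{nL}\ge1/n$. Lemma~\ref{lem:signed} gives $\E|h|\le\delta+K\eta$, so Lemma~\ref{lem:correct} gives
\begin{equation}\label{eq:round}
\delta'^2\le K(\eta^2+\delta/n),\qquad\text{and hence}\qquad\delta'^2\le\delta^2/16+K\eta^2 .
\end{equation}

From now on let $n=\lfloor m/8\rfloor$. Reserve a set $\mathcal B$ of $n$ records and one further record $d^*$, and define
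\[
\hat a_i(\theta)=\frac1n\sum_{j\in\mathcal B}\pi_\theta(X_j)\cdot(d_i^j-Qd_i^*).
\]
For fixed $\theta$ this is an unbiased estimate of $a_i(\theta)$. It is linear in the records of retailer $i$, with coefficients of total norm at most $K$.

\emph{Case $M\ge m$.} Let $L=\min\{n,\frac14\ln M\}$. For $j=\lfloor\log_2n\rfloor,\dots,1,0$, in this order, run a round with parameters
\[
n_j=\lfloor2^{-j}n\rfloor,\qquad L_j=Ln_j/n .
\]
These rounds use at most $4n$ records, and $\|\sigma\|\le e^{2L}\le\sqrt M$. We have $\eta_j^2\le4^{j+1}/(nL)$. Iterating the second inequality in \eqref{eq:round} bounds the final value of $\E|g|^2$ by
\[
Kn^{-4}+K\sum_{j\ge0}16^{-j}\frac{4^{j}}{nL}\le\frac K{nL}\le K\eps(m,M)^2 .
\]
Put $\tilde t_i=\int\hat a_i(\theta)\,\sigma(d\theta)$. Its coefficients have total norm at most $K\sqrt M\le M$. Averaging Lemma~\ref{lem:dual} over the ideal chain gives, with $\eps=\eps(m,M)$,
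\begin{equation}\label{eq:raw}
\E\tilde t(\cS)\le(1+K\eps)C_P(\cS),\qquad\E\tilde t(\cN)\ge(1-K\eps)C_P(\cN).
\end{equation}

\emph{Case $M<m$.} Now $\eps$ is of order $1/\sqrt{n\ln n}$. Run one round with parameters $(n,1)$. It yields a single parameter $\theta_1$, with $\E|g(\theta_1)|^2\le K/n$.

Run a second round with parameters $(n,\frac18\ln n)$, so that $\|\sigma\|\le n^{1/8}$. The final state $\theta_2$ of the ideal chain satisfies
\[
\E|g(\theta_2)|^2\le K\Big(\frac1{n\ln n}+n^{-3/2}\Big)\le K\eps^2 .
\]
In this round $\E|h|^2\le K/n$. So the probability $\Delta$ that $\pi_{\theta_2}$ and $\pi_{\theta_1}$ differ satisfies $\E\Delta^2\le K/n$.

Call $\theta$ \emph{admissible} if $\pi_\theta$ and $\pi_{\theta_1}$ differ on at most $n^{7/8}$ records of $\mathcal B$. Put
\[
\tilde t_i=\hat a_i(\theta_1)+\int1\{\theta\text{ admissible}\}\,\big(\hat a_i(\theta)-\hat a_i(\theta_1)\big)\,\sigma(d\theta).
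\]
The coefficients have total norm at most $K+n^{1/8}\cdot Kn^{-1/8}$, which is at most $M$ once $M$ exceeds a constant.

The expectation of $\tilde t_i$ equals that of the ideal-chain statistic which is $\hat a_i(\theta_2)$ when $\theta_2$ is admissible and $\hat a_i(\theta_1)$ otherwise. We bound the effect of this fallback. Let $y$ be optimal for $\cS$, and put $R^j=d^j(\cS)-Ty$ and $R^*=d^*(\cS)-Ty$. Then $d^j(\cS)-Qd^*(\cS)=R^j-QR^*$, so
\[
|\hat a(\cS;\theta_2)-\hat a(\cS;\theta_1)|\le\frac Kn\sum_{j\in\mathcal B}(|R^j|+|R^*|).
\]
Condition on any one of the reserved records. By Markov's inequality for the squared number of disagreements, $\theta_2$ is inadmissible with probability at most
\[
Kn^{-7/4}\,\E(n^2\Delta^2+n\Delta)\le Kn^{-3/4}.
\]
Since $\E|R^j|=\E|R^*|\le KC_P(\cS)$, the fallback changes the expected charge of $\cS$ by at most $Kn^{-3/4}C_P(\cS)$. Lemma~\ref{lem:dual} again gives \eqref{eq:raw}.

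In both cases, $t_i=\tilde t_i/(1+K\eps)$ has the required properties.
\end{proof}

When $M<m$, the construction solves $O((\ln m)^k)$ linear programs of size $O(m)$. These programs involve only total demands.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is the stability condition for $\cS=\cN$. For the upper bound we may assume $M\le e^m$, since larger values do not change $\eps(m,M)$.

Take an order $Y$ with competitive ratio $\rho\le K_0$, arbitrarily close to $\rho_m(\cP)$. Take the charges of Theorem~\ref{thm:charges}(a) with bound $M/(2K_0)$. For large $m$ their relative shortfall is at most $\kappa=K\eps(m,M)\le1/2$. Put $\beta=\rho/(1-\kappa)\le2K_0$ and
\begin{equation}\label{eq:contract}
x_i=\zeta_if(D^0-TY)+\beta\big(t_i-\zeta_it(\cN)\big).
\end{equation}
These payments sum to the realized cost and are $M$-bounded. For $P\in\cP$,
\[
\E_Pf(D^0-TY)\le\rho\,C_P(\cN)\le\beta\,\E_Pt(\cN).
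\]
Therefore $\E_Px(\cS)\le\beta\,\E_Pt(\cS)\le\beta\,C_P(\cS)$ for all $\cS$. Finally, $\beta\le\rho+K\eps(m,M)$.
\end{proof}

\subsection{Optimality of the Charges}

\begin{proof}[Proof of Theorem~\ref{thm:charges}(b)]
In this proof constants may depend on $P_0$ and $P_1$. Let $P_u=(1-u)P_0+uP_1$ and $C(u)=C_{P_u}(\cN)$. The function $C$ is concave and piecewise linear. It is not affine, since otherwise an order optimal at $u=1/2$ would be optimal at both ends. So on some interval $[u_0-w_0,u_0+w_0]$ it is an affine function minus a positive multiple of $|u-u_0|$. We take $w_0\le\min\{u_0,1-u_0\}/8$.

The expectation $q(u)=\E_{P_u}t$ is a polynomial of degree at most $m$, and $|q-C|\le K\kappa$ on $[0,1]$. By Bernstein's theorem \cite{Ber}, polynomials of degree $r\ge1$ cannot approximate $|x|$ on $[-1,1]$ with uniform error below $1/(Kr)$. Rescaling gives $\kappa\ge1/(Km)$. This proves the claim when $\Lambda=\ln(mM)\ge m$.

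Suppose $\Lambda<m$. We can write $q(z)=\sum_j\gamma_j\binom mjz^j(1-z)^{m-j}$ with $|\gamma_j|\le KM$. For complex $z$ with $|z-u_0|\le4w_0$,
\[
|q(z)|\le KM(|z|+|1-z|)^m\le KM\exp\big(Km(\operatorname{Im}z)^2\big).
\]
Put $w=w_0\sqrt{\Lambda/m}$. Then $|q|\le e^{K_1\Lambda}$ on the disc $|z-u_0|\le4w$, for a constant $K_1$. By Cauchy's estimates, the Taylor polynomial of $q$ at $u_0$ of degree $r=\lceil(K_1+2)\Lambda\rceil$ is within $e^{K_1\Lambda}4^{-r}\le m^{-2}$ of $q$ on $[u_0-w,u_0+w]$. Bernstein's theorem on this interval gives
\[
K\kappa+m^{-2}\ge\frac w{Kr}\ge\frac1{K\sqrt{m\Lambda}} .
\]
The right side is at least $1/(Km)$, so the claim follows for large $m$.
\end{proof}

\section{Robust Newsvendor Games}\label{sec:news}
We now compare the gap in Theorem~\ref{thm:main} with the regret $\rho_m-1$ itself. For the classical game, let $F$ be the distribution function of $D\ge0$. We will use the standard identity
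\begin{equation}\label{eq:gamma}
C_P(\cN)=p\int_0^\infty\Gamma(F(t))\,dt,\qquad\Gamma(u)=\min\{(1-\tau)u,\ \tau(1-u)\}.
\end{equation}

\subsection{The Asymptotic Least Core Value}

\begin{definition}
The set $\cP$ is \emph{kinked} if it contains a segment $P_u=(1-u)P_0+uP_1$, $u\in[0,1]$, along which $C_{P_u}(\cN)$ is not differentiable at some $u_0\in(0,1)$.
\end{definition}

\begin{theorem}\label{thm:free}
Fix a technology and a kinked set $\cP$. There is a constant $K'$, depending on both, such that for $m\ge K'$ and $M\in[K,\infty]$ we have $\rho_m(\cP)-1\ge1/(K'\sqrt m)$ and
\[
1\le\frac{\alpha_m(\cP,M)-1}{\rho_m(\cP)-1}\le1+\frac{K'}{\sqrt{\min\{m,\ln(mM)\}}} .
\]
In particular, the ratio tends to $1$ for each fixed $M\ge K$.
\end{theorem}
\begin{proof}
The concave function $C(u)=C_{P_u}(\cN)$ has a drop $\gamma>0$ in slope at $u_0$. The expected cost of a fixed order is affine in $u$. So the regrets of any order under $P_{u_0-\delta}$ and $P_{u_0+\delta}$ are non-negative and sum to at least
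\[
2C(u_0)-C(u_0-\delta)-C(u_0+\delta)\ge\gamma\delta .
\]
Take $\delta$ to be a small constant times $m^{-1/2}$. By Pinsker's inequality for the mixture labels, the two laws of the $m$ records are within total variation distance $1/2$. Every policy therefore has expected regret at least $\gamma\delta/4$ under one of them. As $C$ is bounded on $[0,1]$, this proves the bound on $\rho_m-1$. The rest follows from Theorem~\ref{thm:main}.
\end{proof}

\begin{proposition}\label{prop:kinked}
The following sets are kinked.
\begin{itemize}
\item[(a)] For any technology, a convex set of laws on a common finite support, unless one order is optimal for $\cN$ under all its members. This includes discrete Fr\'echet classes, with or without overlapping marginals.
\item[(b)] For the classical game, a Fr\'echet class with $R\ge2$ disjoint blocks whose total demands have continuous, strictly increasing quantile functions on $(0,1)$.
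\item[(c)] For the classical game, the set $\cP_{\rm all}$ of all laws on $\R_+^N$ with finite means.
\end{itemize}
\end{proposition}
\begin{proof}
(a) The optimal cost is piecewise linear along every segment. If there is no kink, it is affine along every segment. Take an order that is optimal at a point in the relative interior of $\cP$. Along each segment through that point, its regret is affine, non-negative, and zero at an interior point. So the order is optimal throughout $\cP$.

(b) Let $G_1,\dots,G_R$ be the quantile functions and $G=\sum_rG_r$. Let $W$ be uniform on $(0,1)$, and fix $u$ near $\tau$. Give block $r\ge2$ the total $G_r(W)$. Give block $1$ the total $G_1(u-W)$ if $W<u$, and $G_1(1+u-W)$ otherwise. Draw the demands within each block conditionally on its total. The resulting law belongs to the class.

If $W<u$, one of $W$ and $u-W$ is at most $u/2$. If $W>u$, one of $W$ and $1+u-W$ is at least $(1+u)/2$. So there is $\gamma>0$, uniform for $u$ near $\tau$, such that $D\le G(u)-\gamma$ in the first case and $D\ge G(u)+\gamma$ in the second.

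For small $\delta$, the laws built with $u=\tau\pm\delta$ thus have $F=\tau\pm\delta$ on a common interval around $G(\tau)$. Along the segment joining them, every integrand in \eqref{eq:gamma} is concave. Those with $t$ in that interval have a kink at the midpoint, and hence so does the integral.

(c) Let one retailer have Bernoulli demand and the others none. The cost is then $p\Gamma(u)$, where $u=P(D=0)$.
\end{proof}

\subsection{Games without Prior Information}
We use the following results of Besbes and Mouchtaki \cite[Theorems 3--5]{BM}. For a single newsvendor with an arbitrary non-negative demand of finite mean, the optimal competitive ratio $\rho_m^*$ is attained by a random mixture of order statistics. Moreover,
\[
\lim_{m\to\infty}\sqrt m\,(\rho^*_m-1)=\frac{\max_{x\ge0}x(1-\Phi(x))}{\sqrt{\tau(1-\tau)}},
\]
where $\Phi$ is the standard normal distribution function.

We have $\rho_m(\cP_{\rm all})=\rho_m^*$ for every $N$, because a policy can use totals alone and all demand can belong to one retailer. By Theorem~\ref{thm:free}, $\sqrt m\,(\alpha_m(\cP_{\rm all},M)-1)$ has the same limit for every $M\ge K$. With unlimited side payments the agreement is much closer.

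\begin{theorem}\label{thm:exp}
For the classical game there is a constant $K$, depending only on $\tau$, such that for all $N$ and all $m\ge K$,
\[
\rho_m^*\le\alpha_m(\cP_{\rm all},\infty)\le\rho_m^*+Ke^{-\sqrt m/K}.
\]
\end{theorem}

The reason is that prices are hard to reproduce only near the critical quantile, where the ordering policy has almost no regret. The proof needs a polynomial approximation of a step.

\begin{lemma}\label{lem:step}
Let $0<\delta<\min\{\tau,1-\tau\}$, $n\ge1$ and $\eta=8\delta^{-1}(1+\delta)^{-2n}$. There is a polynomial $\chi:[0,1]\to[0,1]$ of degree at most $4n+1$ such that
\[
|\chi(u)-1\{u>\tau\}|\le\eta\quad\text{for }|u-\tau|\ge\delta,\qquad
\Big|\int_0^1\chi-(1-\tau)\Big|\le\eta .
\]
\end{lemma}
\begin{proof}
Put $q(x)=\mathrm{Ch}_n(1+\delta^2-x^2)^2$. Then $q\le1$ on $[\delta,1]$, and $q\ge(1+\delta)^{2n}/4$ on $[0,\delta/2]$. The odd increasing polynomial $s(x)=\int_0^xq\big/\!\int_0^1q$ therefore lies in $[1-\eta,1]$ on $[\delta,1]$. Take $\chi(u)=(1+s(u-\tau))/2$. By symmetry, its error integrates to zero over $[\tau-\delta,\tau+\delta]$.
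\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Scale so that $p=1$, and write $\rho=\rho_m^*$. For the optimal mixture of order statistics, $\Pr(Y\le t)=G(F(t))$ for a polynomial $G:[0,1]\to[0,1]$. Hence
\[
\E f(D^0-Y)=\int_0^\infty A(F(t))\,dt,\qquad A(u)=(1-\tau)u\,(1-G(u))+\tau(1-u)\,G(u).
\]
Bernoulli demands show that $A\le\rho\Gamma$. Also $A(u)$ is a convex combination of the two terms that define $\Gamma(u)$, and these differ by $|u-\tau|$. So
\begin{equation}\label{eq:A}
A(u)\le\min\{\rho\Gamma(u),\ \Gamma(u)+|u-\tau|\}.
\end{equation}

Apply Lemma~\ref{lem:step} with $n=\lfloor(m-2)/4\rfloor$ and $\delta=a/\sqrt m$, where $a>0$ is a small constant fixed below. Then $\eta\le Ke^{-\sqrt m/K}$. Put
\[
\varphi=\chi-\int_0^1\chi,\qquad H(u)=\int_u^1\varphi=-\int_0^u\varphi .
\]
The polynomial $\varphi$ has mean zero and takes values in $(1+K\eta)\Pi$. The same formulas applied to the exact step $1\{u>\tau\}$ would give $H=\Gamma$.

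If $|u-\tau|\ge\delta$, integrate from the endpoint on the same side of $\tau$ as $u$. This gives $H(u)\ge(1-K\eta)\Gamma(u)$.

If $|u-\tau|<\delta$, then $H(u)\ge\Gamma(u)-2\eta-2\delta$. Theorem~\ref{thm:free} gives $\rho-1\ge1/(K'\sqrt m)$, with $K'$ depending only on $\tau$. Since $\rho$ is bounded, for small $a$ and large $m$ we obtain $\rho H(u)\ge\Gamma(u)+\delta$.

Together with \eqref{eq:A}, the two cases give
\begin{equation}\label{eq:dominate}
A\le\beta H\quad\text{on }[0,1],\qquad\beta=\rho(1+K\eta).
\end{equation}

It remains to implement the price $\varphi$. Rank the records by total demand, breaking ties with independent uniform labels. Let $W$ be the conditional probability, given record $1$ and its label, that another record ranks below it. Then $W$ is uniform on $[0,1]$, and $D^1>t$ is almost surely equivalent to $W>F(t)$.

Given record $1$ and its label, the $m-1$ comparisons with the other records are independent coins of bias $W$. Since $\deg\varphi\le m-1$, replacing powers by products of these coins gives $\hat\varphi$ with conditional mean $\varphi(W)$. Put $t_i=\hat\varphi\,d_i^1$. For $y$ optimal for $\cS$,
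\[
\E t(\cS)=\E\big[\varphi(W)(d^1(\cS)-y)\big]\le(1+K\eta)C_P(\cS),\qquad
\E t(\cN)=\int_0^\infty H(F(t))\,dt .
\]
By \eqref{eq:dominate}, $\E f(D^0-Y)\le\beta\,\E t(\cN)$. So the contract \eqref{eq:contract} is $\beta(1+K\eta)$-stable, which proves the upper bound. The lower bound is the condition for $\cS=\cN$.
\end{proof}

For general ambiguity sets the gap need be neither zero nor exponentially small.

\begin{example}\label{ex:gap}
Let $p=2$ and $c=1$. There are four scenarios $L,A,B,H$, and four retailers with demands $1_A$, $1_B$, $1_H$, $1_H$. Let $\cP$ consist of the laws with $p_L\le1/2$ and $p_H\le1/2$. The order $y=1$ is always optimal for $\cN$, so $\rho_m(\cP)=1$. Nevertheless $\alpha_m(\cP,\infty)\ge1+1/(Km^4)$ for every $m\ge1$, as we show in the Appendix.
\end{example}

\section{Conclusion}
With independent demand records and risk-neutral retailers, a pool can give every coalition nearly the guarantee that a single owner could obtain for the whole. On kinked ambiguity sets, the normalized least core value is asymptotically equal to the minimax relative regret, and bounded side payments suffice.

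Some questions remain. Theorem~\ref{thm:charges}(b) is a lower bound for charges, not for the gap $\alpha_m-\rho_m$. For the classical game with $M=\infty$, we have only placed the largest possible gap between the orders $m^{-4}$ and $m^{-1}$. Theorem~\ref{thm:main} does not compare leading terms on smooth ambiguity sets whose regret is itself $O(1/m)$. We have also not tracked how the constants grow with the size of the technology, and we have assumed that records are reported truthfully.

\section*{Appendix: Derivation for Example~\ref{ex:gap}}
Here $f(z)=|z|$ and $C_P(\cN)=p_L+p_H$. Take a $(1+\eta)$-stable contract with $\eta\le1$. The expected payments $a_i=\E_Px_i$ are polynomials of degree at most $m+1$ in the scenario probabilities. Since $a(\cN)\ge C_P(\cN)$,
\[
C_P(\cN)-(1+\eta)C_P(\cN\setminus\cS)\le a(\cS)\le(1+\eta)C_P(\cS).
\]
The orders $0$ and $1$ give the bounds
\[
C_P(\{1\})\le p_A,\quad C_P(\{2,3,4\})\le p_L+p_A+p_H,\quad C_P(\{3\})\le p_H,\quad C_P(\{1,2,4\})\le p_L,
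\]
and their symmetric counterparts. Thus $a_3$ and $a_4$ both equal $p_H+O(\eta)$. With $w=p_L-p_H$, we obtain
\[
|a_1|\le p_A+O(\eta),\qquad|a_2|\le p_B+O(\eta),\qquad a_1+a_2=w+O(\eta).
\]

In the coordinates $(p_A,p_B,w)$, the set $\cP$ is a three-dimensional polytope. For $0<s\le1/2$ it contains the parallelogram with vertices $(s,0,\pm s)$ and $(0,s,\pm s)$. The bounds above give
\[
a_1(s,0,s)-a_1(s,0,-s)-a_1(0,s,s)+a_1(0,s,-s)=2s+O(\eta).
\]
The left side is a mixed second difference of a polynomial that is bounded by an absolute constant on $\cP$. Markov's inequality on a convex body \cite{Wil} states that a polynomial $q$ of degree $r$ satisfies $\sup|\nabla q|\le Kr^2\sup|q|$, with $K$ depending only on the body. Applying it twice bounds the left side by $Km^4s^2$. Taking $s$ to be a small constant times $m^{-4}$ gives $\eta\ge1/(Km^4)$.
\end{document}
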